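\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{example}{Example}[section]
\newtheorem{remark}{Remark}[section]

\newcommand{\cL}{\mathcal{L}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\ip}[2]{\langle#1,#2\rangle}
\DeclareMathOperator{\Tr}{Tr}

\title{Short Proofs That Sharpness-Aware Minimization\\ Selects Flatter Minima Late in Training}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
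Sharpness-Aware Minimization (SAM) tends to end at flatter minima than Stochastic Gradient Descent (SGD), even when it is switched on late in training.
\citet{zhou} explain this by a bound on the sharpness of every linearly stable minimum, together with results on escape, confinement to a valley, and convergence.
We give simpler, self-contained proofs of all four results at full strength.
The sharpness bound and the escape rate follow in one line from a single observation: \emph{no deterministic shift can cancel the noise in a mini-batch gradient}.
Confinement follows from a sign argument that needs no curvature hypothesis.
Convergence follows by completing one square, which also removes the coupling between the perturbation radius and the learning rate and avoids two gaps in the original argument.
\end{abstract}

\section{Introduction}

The generalization of a neural network is often associated with the flatness of the minimum that training finds.
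SAM \citep{foret} seeks flatness by evaluating each gradient after a small ascent step.
Building on an observation of \citet{andriushchenko}, \citet{zhou} found that a few final epochs of SAM recover most of its benefit.
Their explanation has two phases.
SAM first leaves the minimum found by SGD without leaving its valley, and then settles quickly at a flatter minimum.

The main theorem behind this explanation, their Theorem~4.1, says that a linearly stable minimum with Hessian $H$ satisfies
\begin{equation}\label{eq:main}
\norm{H}_F^2\Big(1+\frac{\rho^2\gamma}{B}\norm{H}_F^2\Big)\le\frac{B}{\eta^2\gamma}.
\end{equation}
Here $\eta$ is the learning rate, $\rho$ the perturbation radius, $B$ the batch size, and $\gamma$ a noise alignment constant.
The case $\rho=0$ is the bound of \citet{wu22} for SGD.

In this work, we simplify the proofs of this theorem and of its three companions (Table~\ref{tab:overview}).
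For \eqref{eq:main}, the original proof is the only one we know, and it is already short.
Ours keeps its mechanism, the variance bound of \citet{wu22}, but dispenses with the separate mean--noise decomposition of the ascent step and with the matrix inequality that this decomposition requires.
The savings are larger for the confinement and convergence results, where the central estimates of the original proofs turn out to be unnecessary.
No proof below relies on a cited result.

\section{Background and Preliminaries}\label{sec:prelim}

\textbf{Notation and Setup.}
We use the setting of \citet{zhou}.
The model $f(x;\theta)\in\R$ is twice differentiable in $\theta\in\R^p$.
The sample losses are $\ell_i(\theta)=\frac12(f(x_i;\theta)-y_i)^2$, and the training loss $\cL=\frac1n\sum_{i=1}^n\ell_i$ has minimum value $0$.
Write $H(\theta)=\nabla^2\cL(\theta)$ and
\[
G(\theta)=\frac1n\sum_{i=1}^n\nabla f(x_i;\theta)\nabla f(x_i;\theta)^\top.
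\]
These two matrices agree at a global minimum.
Let $\Sigma(\theta)$ be the covariance of $\nabla\ell_i(\theta)$ for a uniformly random index $i$.
A \emph{mini-batch gradient} $g(\cdot)$ is the average of $\nabla\ell_i(\cdot)$ over $B$ independent uniform indices.
For fixed $v$, the vector $g(v)$ has mean $\nabla\cL(v)$ and covariance $\Sigma(v)/B$.

\medskip\noindent\textbf{Sharpness-Aware Minimization.}
Fix $\eta>0$ and $\rho\ge0$.
The version of SAM analyzed by \citet{zhou} sends $\theta$ to $\theta^+$, where
\begin{equation}\label{eq:sam}
w=\theta+\rho\,g(\theta),\qquad \theta^+=\theta-\eta\,\tilde g(w),
\end{equation}
and $g,\tilde g$ are independent mini-batch gradients.
The iterates $\theta^t$ use fresh batches at every step.
Thus an inequality between $\E\cL(\theta^+)$ and $q\cL(\theta)$ that holds for every fixed $\theta$, with $q\ge0$, gives the same inequality between $\E\cL(\theta^t)$ and $q^t\,\E\cL(\theta^0)$.

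\section{How the Two-Phase Picture Follows from Three Observations}\label{sec:results}

We keep the labels \textbf{P1--4} of \citet{zhou}.
Each subsection states the results and compares our argument with the earlier ones.
The complete proofs are in Appendix~\ref{app:proofs}.

\begin{table}[ht]
\centering\small
\begin{tabular}{l|l|l|l}
\hline\hline
Phase & Claim & \citet{zhou} & This paper\\\hline
\textbf{I (escape)} & \textbf{P1.} Escape is exponentially fast & Corollary 4.2 & Corollary~\ref{cor:escape}\\
 & \textbf{P2.} The iterates stay in the valley & Proposition 4.1 & Proposition~\ref{prop:valley}\\\hline
\textbf{II (converge)} & \textbf{P3.} Stable minima are flat & Theorem 4.1 & Theorem~\ref{thm:flat}\\
 & \textbf{P4.} The loss decays exponentially & Theorem 4.3 & Theorem~\ref{thm:converge}\\\hline\hline
\end{tabular}
\caption{The four claims and where they are stated.}\label{tab:overview}
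\end{table}

\subsection{Theoretical Guarantees for P1 and P3: A Noise Floor}

Let $\theta^\star$ be a global minimum.
The model linearized at $\theta^\star$ is
\[
f_{\rm lin}(x;\theta)=f(x;\theta^\star)+\ip{\nabla f(x;\theta^\star)}{\theta-\theta^\star}.
\]
In this subsection, losses, gradients and iterates are those of $f_{\rm lin}$.

\begin{definition}[Loss-based linear stability]
The minimum $\theta^\star$ is \emph{linearly stable} if there is a constant $M$ such that $\E\cL(\theta^t)\le M\,\E\cL(\theta^0)$ for all $t\ge0$ and all initializations near $\theta^\star$.
\end{definition}

\begin{assumption}[Gradient noise alignment]\label{ass:align}
For some $\gamma>0$ and all $\theta$,
\[
\Tr\big(\Sigma(\theta)G(\theta)\big)\ge2\gamma\,\cL(\theta)\norm{G(\theta)}_F^2.
\]
\end{assumption}

If this assumption is made for $f$ itself, then $f_{\rm lin}$ inherits it with the same $\gamma$ (Remark~\ref{rem:inherit}).

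\begin{theorem}[\textbf{P3}. Proof in Appendix~\ref{app:flat}.]\label{thm:flat}
Under Assumption~\ref{ass:align}, if $\theta^\star$ is linearly stable for SAM, then $H=H(\theta^\star)$ satisfies \eqref{eq:main}.
\end{theorem}

\begin{corollary}[\textbf{P1}. Proof in Appendix~\ref{app:flat}.]\label{cor:escape}
Under Assumption~\ref{ass:align}, suppose that $H=H(\theta^\star)$ violates \eqref{eq:main}, and let $C>1$ be the ratio of the left side to the right side.
Then $\E\cL(\theta^t)\ge C^t\,\E\cL(\theta^0)$ for all $t\ge0$, and $\theta^\star$ is not linearly stable.
\end{corollary}

\noindent\textbf{Idea of the proof.}
Put $\kappa=\gamma\norm{H}_F^2/B$.
Alignment gives the \emph{noise floor} $\E\cL(u+s\,g(v))\ge s^2\kappa\,\cL(v)$, whose right side does not depend on the shift $u$.
The shift $u=\theta$ handles the descent step.
For the ascent step, we regard the gradient $g(\theta)$ as a point at which to evaluate the loss, and take $u=0$.

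\medskip\noindent\textbf{Comparison} with the original proof.
\citet[Appendix C.1]{zhou} split each half-step into its mean and its noise, and evaluate a covariance trace for each.
This leaves the loss at the mean ascent point, which they control through $(I+\rho H)H(I+\rho H)\succeq H$.
We split once, at a deterministic point, and expand the ascent step around $\theta$ instead of around its mean.
The mean ascent point never appears, and the only term to discard there is $\rho\norm{\nabla\cL(\theta)}^2$.

\subsection{Theoretical Guarantee for P2: A Sign Argument}

As in \citet{zhou}, this claim concerns $p=1$, a global minimum at $0$, and full-batch SAM, $\theta^+=\theta-\eta\cL'(\theta+\rho\cL'(\theta))$.

\begin{proposition}[\textbf{P2}. Proof in Appendix~\ref{app:valley}.]\label{prop:valley}
Suppose that $z\cL'(z)\ge0$ and $\eta|\cL'(z)|<b$ for all $z\in V=[-2b,2b]$, and that $\rho\le\eta$.
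If $\theta^0\in(-b,b)$, then $\theta^t\in(-b,b)\subset V$ for all $t$.
\end{proposition}

\noindent\textbf{Comparison} with the original proof.
Proposition~4.1 of \citet{zhou} has these hypotheses and three more.
It requires that $\cL''$ not increase away from $0$ (the sub-quadratic condition), that $\rho\le1/\cL''(0)$, and that $\rho\le\eta\min_{0<|z|<b}|\cL'(2z)/\cL'(z)|$.
Its proof compares the sizes of $\cL'$ before and after the ascent step, by a case analysis on an integral of $\cL''$.
We need only that both derivatives have the sign of $\theta$.

\subsection{Theoretical Guarantee for P4: Completing One Square}

We now return to the original model and the stochastic update \eqref{eq:sam}.

\begin{assumption}[Smoothness, Polyak--\L{}ojasiewicz (PL), and noise magnitude]\label{ass:pl}
There are $L,\mu,\sigma>0$ such that, for all $\theta$,
\[
\norm{H(\theta)}_2\le L,\qquad \norm{\nabla\cL(\theta)}^2\ge2\mu\cL(\theta),\qquad \Tr\Sigma(\theta)\le\sigma^2\cL(\theta).
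\]
\end{assumption}

These are Assumptions~4.2 and~4.3 of \citet{zhou}.

\begin{theorem}[\textbf{P4}. Proof in Appendix~\ref{app:converge}.]\label{thm:converge}
Under Assumption~\ref{ass:pl}, let $K=1+\sigma^2/(2\mu B)$.
If $\eta LK\le1$ and $\rho^2L^2K\le\frac12$, then
\[
\E\cL(\theta^t)\le(1-\eta\mu/2)^t\,\cL(\theta^0)\qquad\text{for all }t\ge0.
\]
\end{theorem}

Theorem~4.3 of \citet{zhou} has the same conclusion under the conditions
\[
\eta\le\min\Big\{\frac1{2L},\frac{\mu B}{2L\sigma^2}\Big\},\qquad
\rho\le\min\Big\{\frac1{4L},\frac{\mu B}{4L\sigma^2},\frac{\eta\mu^2}{24L^2}\Big\}.
\]
These give $\eta LK\le\frac12+\frac14<1$ and $(\rho L)(\rho LK)\le\frac14(\frac14+\frac18)<\frac12$.
Their theorem is therefore a special case, and its third restriction on $\rho$ can be dropped.

\medskip\noindent\textbf{Comparison} with other convergence proofs.
\citet[Appendix C.3]{zhou} couple two recursions, for the losses at $w$ and at $\theta^+$, using an imported upper bound $\norm{\nabla\cL}^2\le2L^2\cL/\mu$.
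Two steps of the second recursion are not justified as written.
One bounds $\norm{\nabla\cL(w)}^2$ from above by $2\mu\cL(w)$, which reverses the PL inequality.
The other bounds $\norm{\nabla\cL(w)-\nabla\cL(\theta)}$ by $\rho L\norm{\nabla\cL(\theta)}$, which omits the noise of the ascent batch.
Our proof never estimates $\cL(w)$.
It adapts the standard completion of the square for biased SGD \citep{ajalloeian}.
We complete the square with $w$ held fixed, so there is no need to bound the variance of the two-batch direction $\tilde g(\theta+\rho g(\theta))$.

\section{Is the Noise of Both Mini-Batches Necessary?}

Our proof of Theorem~\ref{thm:flat} invokes the noise floor once for each batch.
One might hope to shorten it further by using the noise of only one.
The next example shows that the theorem fails if either mini-batch gradient is replaced by the exact gradient.

\begin{example}
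Take $n=p=4$, $B=1$, $f(x;\theta)=\ip{x}{\theta}$, $x_i=2e_i$ and $y_i=0$.
Then $\cL(\theta)=\frac12\norm{\theta}^2$, $H=G=I$, $\nabla\ell_i(\theta)=4\theta_ie_i$ and $\Tr\Sigma(\theta)=3\norm{\theta}^2$.
So Assumption~\ref{ass:align} holds with $\gamma=\frac34$.
For $\eta=\frac16$ and $\rho=2$, the left side of \eqref{eq:main} is $52$ and the right side is $48$.
Nevertheless, the minimum is stable for both modified updates.
\begin{itemize}
\item With an exact ascent gradient, $w=3\theta$ and $\theta^+=\theta-2\theta_ie_i$. One coordinate changes sign, so the loss is constant.
\item With an exact descent gradient, $\theta^+=\theta-\frac16(\theta+8\theta_ie_i)$. Each coordinate is multiplied by $\frac56$ or $-\frac12$, so the loss does not increase.
\end{itemize}
\end{example}

\section{Conclusion and Limitations}

The four guarantees of \citet{zhou} follow from a noise floor, a sign argument, and one completed square.
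We recover \textbf{P1} and \textbf{P3} with the same constants, and \textbf{P2} and \textbf{P4} under weaker hypotheses.

\medskip\noindent\textbf{Limitations.}
For \textbf{P1} and \textbf{P3}, the contribution is a shorter derivation of a known mechanism.
Like the original results, ours concern unnormalized SAM with independent batches, and \textbf{P2} is one-dimensional and full-batch.
The three subsections have different hypotheses, so they do not combine into a theorem about a single trajectory.

\appendix

\section{Related Work}

\textbf{Flat minima through linear stability.}
\citet{wu18} studied the selection of minima by SGD through dynamical stability.
\citet{wu22} introduced the alignment condition and derived a Frobenius-norm bound by keeping only the variance term of one SGD step.
Our inequality \eqref{eq:floor} is their computation with the starting point decoupled from the point at which the gradient is sampled.
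The extension of their bound to SAM is due to \citet{zhou}.
\citet{behdin} and \citet{shin} study norm-based stability of SAM.
\citet{chang} give a criterion in terms of data coherence, with a full-batch ascent step.
\citet{deng} bound the top Hessian eigenvalue for normalized SAM, using an approximation of the noise covariance.
These works obtain stability conditions different from \eqref{eq:main}.

\medskip\noindent\textbf{Convergence of SAM.}
\citet{andriushchenko} and \citet{si} prove descent inequalities for stochastic SAM under bounded variance, and \citet{khanh} treat SAM as an inexact gradient method.
Linear rates under the PL condition appear in \citet{shin} and \citet{oikonomou}.
The latter already allow a radius that does not shrink with the learning rate, in a setting with one shared batch and smooth individual losses.
Inequality \eqref{eq:growth} below is the strong growth condition \citep[see][]{vaswani}.
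\emph{In comparison}, Theorem~\ref{thm:converge} uses these standard tools to cover the algorithm, assumptions and full parameter range of \citet{zhou}.

\section{Proofs in Section~\ref{sec:results}}\label{app:proofs}

\subsection{Proof of Theorem~\ref{thm:flat} and Corollary~\ref{cor:escape}}\label{app:flat}

Translate so that $\theta^\star=0$.
The linearized loss is then $\cL(v)=\frac12v^\top Hv\ge0$, with $G\equiv H$.
Put $\kappa=\gamma\norm{H}_F^2/B$ and $C=\eta^2\kappa(1+\rho^2\kappa)$, so that \eqref{eq:main} reads $C\le1$.

A second moment is at least the corresponding variance: $\E\cL(X)\ge\frac12\Tr(H\operatorname{Cov}X)$.
Hence Assumption~\ref{ass:align} gives, for all fixed $u,v\in\R^p$ and $s\in\R$,
\begin{equation}\label{eq:floor}
\E\cL\big(u+s\,g(v)\big)\ \ge\ \frac{s^2}{2B}\Tr\big(H\Sigma(v)\big)\ \ge\ s^2\kappa\,\cL(v).
\end{equation}
Fix $\theta$.
Apply \eqref{eq:floor} to $\tilde g$ conditionally on $w$, expand the quadratic $\cL(\theta+\rho g(\theta))$, and apply \eqref{eq:floor} with $u=0$:
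\[
\E\cL(\theta^+)\ \ge\ \eta^2\kappa\,\E\cL(w)
\ =\ \eta^2\kappa\Big(\cL(\theta)+\rho\norm{\nabla\cL(\theta)}^2+\rho^2\,\E\cL\big(g(\theta)\big)\Big)
\ \ge\ C\,\cL(\theta).
\]
Thus $\E\cL(\theta^t)\ge C^t\,\E\cL(\theta^0)$.
If $C>1$, then $H\ne0$, so there are initializations of positive loss arbitrarily near $\theta^\star$, and stability fails.
This proves both statements. \qed

\begin{remark}[Alignment passes to the linearization]\label{rem:inherit}
Suppose Assumption~\ref{ass:align} holds for $f$.
Evaluate it at $\theta^\star+\varepsilon v$, divide by $\varepsilon^2$, and let $\varepsilon\to0$.
Each residual divided by $\varepsilon$ tends to $\ip{\nabla f(x_i;\theta^\star)}{v}$, and each model gradient tends to $\nabla f(x_i;\theta^\star)$.
The limit is the same inequality for $f_{\rm lin}$ at $\theta^\star+v$.
\end{remark}

\subsection{Proof of Proposition~\ref{prop:valley}}\label{app:valley}

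On $[0,2b]$ we have $0\le\rho\cL'\le\eta\cL'<b$.
If $\theta\in[0,b)$, then $w=\theta+\rho\cL'(\theta)\in[0,2b)$.
So $\theta^+=\theta-\eta\cL'(w)$ is a difference of two numbers in $[0,b)$, and lies in $(-b,b)$.
For $\theta\in(-b,0)$, apply this to $z\mapsto\cL(-z)$. \qed

\begin{remark}[Wider initializations]
Proposition~C.2 of \citet{zhou} allows $|\theta^0|<r=(2-\epsilon)b$, where $0<\epsilon<1$.
Its hypotheses include $\eta|\cL'|<r$ on $V$, $\rho\le\epsilon/((2-\epsilon)\cL''(0))$, and the sub-quadratic condition, which gives $|\cL'(z)|\le\cL''(0)|z|$.
For $\theta\in[0,r)$ we therefore have $0\le\rho\cL'(\theta)\le\epsilon b$, so again $w\in[0,2b)$.
The same argument shows that $(-r,r)$ is invariant.
\end{remark}

\subsection{Proof of Theorem~\ref{thm:converge}}\label{app:converge}

The noise bound and the PL inequality give, for every fixed $v$,
\begin{equation}\label{eq:growth}
\E\norm{g(v)}^2\le\norm{\nabla\cL(v)}^2+\frac{\sigma^2}{B}\cL(v)\le K\norm{\nabla\cL(v)}^2.
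\end{equation}
Fix $\theta$.
By smoothness, \eqref{eq:growth} for $\tilde g$, and $\eta LK\le1$,
\begin{align*}
\E[\cL(\theta^+)\mid w]
&\le\cL(\theta)-\eta\ip{\nabla\cL(\theta)}{\nabla\cL(w)}+\frac\eta2\norm{\nabla\cL(w)}^2\\
&=\cL(\theta)-\frac\eta2\norm{\nabla\cL(\theta)}^2+\frac\eta2\norm{\nabla\cL(w)-\nabla\cL(\theta)}^2.
\end{align*}
By smoothness, \eqref{eq:growth} for $g$, and $\rho^2L^2K\le\frac12$, the last squared norm has mean at most $L^2\rho^2\,\E\norm{g(\theta)}^2\le\frac12\norm{\nabla\cL(\theta)}^2$.
Therefore
\[
\E\cL(\theta^+)\le\cL(\theta)-\frac\eta4\norm{\nabla\cL(\theta)}^2\le\Big(1-\frac{\eta\mu}2\Big)\cL(\theta).
\]
Apart from the trivial case $\cL\equiv0$, this inequality forces $1-\eta\mu/2\ge0$, so it can be iterated. \qed

\end{document}
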